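\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{\textbf{Near-Optimal Sparse Mean-Variance-CVaR Portfolios in Polynomial Time for Log-Concave Factor Markets}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a polynomial-time approximation scheme for the global minimum of the mean-variance-CVaR problem with short-selling, transaction costs, and a cardinality constraint. It applies to every log-concave return distribution whose covariance matrix is diagonal plus fixed rank, provided the data have polynomial magnitude. More generally, it applies to factor markets whose uncorrelated residuals satisfy a Poincar\'e inequality. No independence is assumed. All constraints are met exactly, and the error is an arbitrarily small fraction $\eps$ of the residual volatility of the optimal portfolio. The main step works for any covariance matrix: from scenarios, it computes polynomially many polyhedra on each of which tail risk is nearly a function of variance. The exponent of the running time is polynomial in $1/\eps$, and statistical query algorithms need an exponent of order at least $1/\eps$. Approximation becomes NP-hard if either assumption on the residuals is removed.
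\end{abstract}

\section{Introduction}
Variance measures the ordinary fluctuations of a portfolio, while conditional value at risk (CVaR) measures its worst losses \cite{RU}. The mean-variance-CVaR model uses both \cite{RDM}. Investors also limit the number of assets they hold, which makes the model combinatorial. We study the following formulation of Mousavi, Salahi, and Boukouvalas \cite{MSB}:
\begin{equation}\label{P}\tag{$P$}
\begin{aligned}
\min_{x\in\R^n,\,\gamma\in\R}\quad & f(x,\gamma):=\lambda_1x^TAx-\lambda_2(\Psi^Tx-\delta\|x-\phi\|_1)
+\lambda_3\Big(\gamma+\frac{\E(-d^Tx-\gamma)^+}{1-\beta}\Big)\\
\text{subject to}\quad & \mathbf e^Tx=1,\qquad L\le x\le U,\qquad \|x\|_0\le k.
\end{aligned}
\end{equation}
Here $d$ is the random return vector, $A$ is its covariance matrix, and $\Psi$ is the vector of adjusted mean returns. Further, $\phi$ is the current portfolio, $\delta\ge0$ is the cost rate, $\beta$ is the confidence level, and the weights $\lambda_i\ge0$ sum to one. Negative lower bounds permit short sales, and sign restrictions are absorbed into $L$ and $U$. We assume that (\ref{P}) is feasible. In \cite{MSB}, the expectation is replaced by an average over generated scenarios. Section \ref{sec:an2} treats that version too.

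The penalty decomposition algorithm of \cite{MSB}, which follows \cite{HKS}, is analyzed in terms of Lu--Zhang minimizers \cite{LZ}. Such a point has optimal weights on its own support, but the notion does not compare different supports. Cutting-plane methods do compare them \cite{KTN}, without a polynomial bound on the running time. Maurey's sampling argument (see \cite{Barman}) sparsifies a portfolio at a CVaR cost of order $k^{-1/2}$, which is the order of the entire diversifiable risk of $k$ assets. The question is thus whether one can efficiently come within a small fraction of that risk of the global minimum.

For variance alone, a factor model makes this possible by dynamic programming; see \cite{Gondauri} for equal weights. CVaR, however, depends on more than two moments. The approximation schemes we know for objectives of this kind require independent summands \cite{DDDMS,LD,LY}. For dependent log-concave returns, \emph{most} portfolios are nearly normal \cite{BCG,Klartag}, but an optimizer searches for the exceptions.

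We answer the question without independence, under the following assumptions.
\begin{itemize}
\item[(A1)] The market has a strict factor structure \cite{Ross}: $d=\bar d+BF+SX$, where $S=\mathrm{diag}(s_1,\dots,s_n)$, $r\le n$, and $(F,X)\in\R^r\times\R^n$ has mean zero and identity covariance. Thus $A=BB^T+S^2$. We know $\bar d,B,S$ and can draw scenarios of $(F,X)$.
\item[(A2)] For a known $\kappa\ge1$, $\Var u(X)\le\kappa\,\E\|\nabla u(X)\|^2$ for all smooth $u$ with $\E u(X)^2<\infty$.
\item[(A3)] An integer $\Delta\ge2$ bounds the absolute values of $\delta$ and of all entries of $\bar d,B,S,\Psi,\phi,L,U$. Moreover, $s_i,\beta,1-\beta\ge1/\Delta$, and $\Delta L,\Delta U$ are integral.
\end{itemize}
The factors may have heavy tails, and the residuals may depend on each other and on the factors. For fixed $r,\kappa,\eps$, our algorithm runs in time polynomial in $n\Delta$ and returns, with probability at least $0.9$, a feasible point with
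\begin{equation}\label{eq:main}
f(\hat x,\hat\gamma)\le f(x^*,\gamma^*)+\frac{\eps}{1-\beta}\,\|Sx^*\|,
\end{equation}
where $(x^*,\gamma^*)$ is a global minimizer. By the recent proofs of the Kannan--Lov\'asz--Simonovits (KLS) conjecture \cite{BK,BKL}, this covers \emph{every} log-concave $d$ with covariance $BB^T+S^2$, even if no factors are observed.

Several tools come from other settings. Appell polynomials and cumulant bounds appear in \cite{BK,BKL}. Gaussian contractions are used for tensor decomposition in \cite{MSS,SS}, and covering nets for tensor optimization in \cite{BH}. We also use trigonometric reweighting as in \cite{GVX}, an energy increment as in \cite{FK}, and additive signatures as in \cite{LY}. Our contribution is a computable polyhedral cover that reduces CVaR to variance, together with a way to optimize over its cells under the exact cardinality constraint.

Section \ref{sec:method} presents the algorithms and their subproblems. Section \ref{sec:analysis} proves their guarantees, and Section \ref{sec:hard} gives the lower bounds. The lemmas are proved in the appendix.

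\textbf{Notation}. We assume $n\ge2$ and $0<\eps\le1/2$, and write $[n]=\{1,\dots,n\}$. The letter $C$ and the symbol $O(\cdot)$ stand for universal constants, and subscripts on $C$ show any dependence. Euclidean and operator norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$. For a tensor $T$ of order $j$, we write $T(u^j)=T(u,\dots,u)$. A \emph{flattening} of $T$ is a matrix obtained by splitting its indices into two nonempty groups, and $\|T\|_\flat$ is the largest operator norm of a flattening. The variable $Z$ is standard normal and independent of everything else. Assumption (A2) implies that unit linear forms in $X$ have exponential tails with constants depending only on $\kappa$ \cite{GM}. Applied to a quadratic form, it gives
\begin{equation}\label{eq:quad}
\Var(X^TDX)\le4\kappa\|D\|_F^2\qquad\text{for all }D\in\R^{n\times n}.
\end{equation}

\section{A Polyhedral Decomposition Algorithm}\label{sec:method}

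\subsection{Methodology}
Put $c=\gamma+\bar d^Tx$ and $g_i(t)=\lambda_2\delta|t-\phi_i|-(\lambda_2\Psi_i+\lambda_3\bar d_i)t$. Since $(-y)^+=(|y|-y)/2$, the objective becomes
\begin{equation}\label{eq:ft}
\tilde f(x,c)=\sum_ig_i(x_i)+\lambda_1\big(\|B^Tx\|^2+\|Sx\|^2\big)
+\lambda_3\frac{(1-2\beta)c+\E|c+x^TBF+x^TSX|}{2(1-\beta)}.
\end{equation}
Once $c$, the exposures $B^Tx$, and a scale for $Sx$ are fixed, the difficult term has the form $h(\theta,0)$, where
\[
h(\theta,\sigma):=\E|Y+\theta^TX+\sigma Z|
\]
and $Y$ is an integrable variable that may depend on $X$. Algorithm \ref{alg:cover} covers the unit ball by polyhedral \emph{cells} on which $h$ is nearly a function of $\|\theta\|^2+\sigma^2$. Its parameters are
\[
q=2\lceil15/\eps^2\rceil,\qquad \tau=\frac{\eps^3}{9\sqrt\kappa},\qquad \zeta=\frac{\tau^2}{12},\qquad M\ge\max\{1,\E|Y|\}.
\]
We use the representation of $|t|$ below, and its low-frequency part $\psi$:
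\begin{equation}\label{eq:fourier}
|t|=\frac2\pi\int_0^\infty\frac{1-\cos st}{s^2}\,ds,\qquad
\psi(t):=\frac2\pi\int_0^{\eps}\frac{1-\cos st}{s^2}\,ds.
\end{equation}
We have $|\psi'|\le2$ and $|\psi''|\le\eps$. Let $\mu_0=\E[\psi'(Y)X]$, so that $\|\mu_0\|\le2$.

For $w\in\R^n$, let $\Omega(w)$ consist of the random weights
\[
2+\cos\big(s(Y+w^TX)\big),\qquad 2+\sin\big(s(Y+w^TX)\big),\qquad s\in\mathcal S:=\tfrac{\eps^2}{M}\mathbb Z\cap[0,1/\eps].
\]
The constant weight $2$ is among them. Each $\omega\in\Omega(w)$ defines a probability measure by $\E_\omega[\,\cdot\,]=\E[\omega\,\cdot\,]/\E\omega$. Let $K_{\omega,j}$ be the $j$th cumulant tensor of $X$ under this measure, that is, the $j$th derivative of $t\mapsto\log\E_\omega e^{t^TX}$ at zero. Put
\[
\mu_\omega=K_{\omega,1},\qquad D_\omega=K_{\omega,2}-I,\qquad T_{\omega,j}=\frac{K_{\omega,j}}{2\,j!\,(3\kappa)^{j/2}}\quad(3\le j\le q).
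\]

\begin{algorithm}[H]
\caption{Covering the Unit Ball by Cells}\label{alg:cover}
\begin{algorithmic}[1]
\STATE Input: scenarios of $(Y,X)$. Start a tree with root $w=0$.
\FOR{each node $w$}
\STATE From fresh scenarios, estimate $\mu_0$ and all $\mu_\omega,D_\omega,T_{\omega,j}$ with $\omega\in\Omega(w)$ to Frobenius error $\tau^q$.
\STATE Let $\mathcal V(w)$ contain, with both signs: the unit vectors along $w,\hat\mu_0,\hat\mu_\omega$ (when nonzero), an orthonormal eigenbasis of each $\hat D_\omega$, and the list of Lemma \ref{lem:dir} for each $\hat T_{\omega,j}$.
\STATE Output $\mathcal P_w=\{\theta\mid v^T(\theta-w)\le\zeta\ \ \forall v\in\mathcal V(w)\}$.
\STATE If $w$ has depth less than $\zeta^{-2}$, create all children $w+\zeta v$, $v\in\mathcal V(w)$, of norm at most $2$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

A cell has too many inequalities for dynamic programming. We therefore impose them only on the \emph{mean} of a random sparse portfolio. We build this portfolio from small independent blocks, so that its fluctuation acts like Gaussian noise.

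Let $\alpha=\eps^3/\sqrt\kappa$, and let $N$ be a multiple of $\Delta$ of size $(n\Delta\kappa/\eps)^C$, with $C$ sufficiently large. The \emph{signature} of a position $t\in[L_i,U_i]\cap N^{-1}\mathbb Z$ in asset $i$ is
\[
\big(\mathbf 1_{t\ne0},\ Nt,\ \lceil Ns_i^2t^2\rceil,\ \lceil Ng_i(t)\rceil,\ \lceil NtB_i\rceil\big)\in\mathbb Z^{r+4},
\]
where $B_i$ is the $i$th row of $B$. The signature of several positions is the sum of their signatures. A \emph{plan} partitions $[n]$ into at most $2\alpha^{-2}+1$ intervals, called blocks, and assigns an attainable signature to each. The total signature must have first entry at most $k$ and second entry $N$. Let $\mathcal Z_l$ be the set of grid vectors on block $l$ that respect the bounds and have the assigned signature. Then every $x\in\prod_l\mathcal Z_l$ is feasible for (\ref{P}).

A plan determines two further quantities. The vector $b\in\R^r$ consists of the last $r$ entries of the total signature, divided by $N$. The scale $\nu$ is the least positive multiple of $1/N$ such that $N\nu^2$ is at least the third entry. For all $x\in\prod_l\mathcal Z_l$,
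\begin{equation}\label{eq:plan}
\|B^Tx-b\|_\infty\le n/N,\qquad \|Sx\|\le\nu\le\|Sx\|+2\sqrt{n/N},
\end{equation}
and $\sum_ig_i(x_i)$ varies by at most $n/N$ over this set.

\begin{algorithm}[H]
\caption{Approximation Scheme for (\ref{P})}\label{alg:main}
\begin{algorithmic}[1]
\FOR{each plan and each $c\in N^{-1}\mathbb Z$ with $|c|\le n^2\Delta^3$}
\STATE Run Algorithm \ref{alg:cover} with $Y=(c+b^TF)/\nu$ and $M=1+(|c|+\|b\|)/\nu$.
\FOR{each cell $\mathcal P_w$}
\STATE Seek a product distribution on $\prod_l\mathcal Z_l$ whose mean $\bar x$ has $S\bar x/\nu\in\mathcal P_w$ [see Lemma \ref{lem:lp}].
\STATE If one exists, draw $\lceil10/\eps\rceil$ portfolios $x$ from it and record the pairs $(x,c)$.
\ENDFOR
\ENDFOR
\STATE Estimate $\tilde f$ at every recorded pair to accuracy $\eps/(\Delta\sqrt n)$.
\STATE For the pair $(\hat x,\hat c)$ with the least estimate, return $\hat x$ and $\hat\gamma=\hat c-\bar d^T\hat x$.
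\end{algorithmic}
\end{algorithm}

Running times count arithmetic operations and random draws. Function values and eigenvectors are needed only to inverse-polynomial accuracy. In particular, the vectors in $\mathcal V(w)$ may be rounded to nearby rational points of the unit ball, so that the linear programs have rational data.

\subsection{Subproblems of Algorithms \ref{alg:cover} and \ref{alg:main}}

\subsubsection{Subproblem of the directions}
The first lemma bounds every flattening of a cumulant tensor, independently of the dimension.

\begin{lemma}\label{lem:flat}
If a random vector satisfies the inequality in (A2) with constant $\kappa'$, then its cumulant tensors satisfy $\|K_j\|_\flat\le j!\,(\kappa')^{j/2}$ for all $j\ge2$.
\end{lemma}

The next lemma detects a value as small as $\tau^j$ through a correlation of order $\tau^2$. This keeps the exponent of the running time polynomial in $1/\eps$.

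\begin{lemma}\label{lem:dir}
Let $j\ge3$ and $0<\tau,p\le1/2$. Given a symmetric tensor $T$ of order $j$ on $\R^n$, a randomized algorithm outputs a list of unit vectors in time $C_{j,\tau}\,n^{Cj^2\tau^{-10}}\log(1/p)$. If $\|T\|_\flat\le1$, then with probability at least $1-p$, every $u$ with $\|u\|\le1$ and $|T(u^j)|\ge\tau^j$ satisfies $v^Tu\ge\tau^2/12$ for some $v$ in the list.
\end{lemma}

\subsubsection{Subproblem of the mean portfolio}
\begin{lemma}\label{lem:lp}
Step 4 of Algorithm \ref{alg:main} is a linear program of size $(n\Delta N)^{C(r+1)}|\mathcal V(w)|$. Given a solution, the corresponding distribution can be sampled in time polynomial in this size.
\end{lemma}

\subsubsection{Subproblem of rounding}
A sampled portfolio may leave the cell. The following lemma controls its expected risk nonetheless.

\begin{lemma}\label{lem:round}
Let $\xi=\sum_l\xi_l$, where the $\xi_l$ are independent centered vectors supported on disjoint sets of coordinates. If $\|\xi_l\|\le4\alpha$ and $\sigma^2:=\E\|\xi\|^2\le1$, then $|\E_\xi h(\theta+\xi,0)-h(\theta,\sigma)|\le C\eps$ for every $\theta$.
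\end{lemma}

\section{Approximation Analysis}\label{sec:analysis}

\subsection{Analysis of Algorithm \ref{alg:cover}}
For a node $w$, define $H_w(t)=h\big(w,\sqrt{(t-\|w\|^2)^+}\big)$. The function $h(w,\cdot)$ is even, convex, and $1$-Lipschitz. Hence
\begin{equation}\label{eq:H}
0\le H_w(t')-H_w(t)\le\sqrt{t'-t}\qquad\text{for }t\le t'.
\end{equation}

\begin{theorem}\label{thm:cover}
Let $X$ be centered with identity covariance and satisfy (A2). Let $Y$ be any variable with $\E|Y|\le M$, and let $0<p\le1/2$. Algorithm \ref{alg:cover} can be run in time $C_{\eps,\kappa}(nM/p)^{(\kappa/\eps)^C}$ so that the following hold.
\begin{itemize}
\item[(i)] The cells cover the unit ball.
\item[(ii)] With probability at least $1-p$, every cell satisfies
\[
\big|h(\theta,\sigma)-H_w(\|\theta\|^2+\sigma^2)\big|\le C\eps\qquad\text{for all }\theta\in\mathcal P_w,\ \|\theta\|\le1,\ 0\le\sigma\le1.
\]
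\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $\|\theta\|\le1$ and start at the root. If $\theta\notin\mathcal P_w$, some $v\in\mathcal V(w)$ has $v^T(\theta-w)>\zeta$, and then
\[
\|\theta-w-\zeta v\|^2<\|\theta-w\|^2-\zeta^2.
\]
Move to $w+\zeta v$. The distance to $\theta$ stays at most $1$, so all visited points have norm at most $2$. Fewer than $\zeta^{-2}$ moves are possible. The path therefore stays in the tree and ends at a cell containing $\theta$.

(ii) \emph{Step 1: the reweighted measures.} Since $1\le\omega\le3$, every smooth $u$ satisfies
\[
\Var_\omega u\le\E_\omega(u-\E u)^2\le\frac{3\kappa}{\E\omega}\E\|\nabla u\|^2\le3\kappa\,\E_\omega\|\nabla u\|^2.
\]
Lemma \ref{lem:flat} gives $\|T_{\omega,j}\|_\flat\le1/2$. An accurate estimate thus has $\|\hat T_{\omega,j}\|_\flat\le1$, as Lemma \ref{lem:dir} requires. Also,
\[
\mu_\omega=\frac{\E[(\omega-2)X]}{\E\omega},\qquad
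D_\omega=\frac{\E[(\omega-2)(XX^T-I)]}{\E\omega}-\mu_\omega\mu_\omega^T.
\]
By Cauchy--Schwarz and (\ref{eq:quad}), $\|\mu_\omega\|\le1$ and $\|D_\omega\|_F\le3\sqrt\kappa$.

\emph{Step 2: time and probability.} Each cumulant entry is a fixed polynomial in the ratios $\E[\omega X_{i_1}\cdots X_{i_j}]/\E\omega$ with $j\le q$. The variables averaged here have second moments at most $C_{\eps,\kappa}$, as do the entries of $\psi'(Y)X$. By Chebyshev's inequality, $C_{\eps,\kappa}n^{Cq}/p'$ scenarios make any one estimate accurate with probability at least $1-p'$. Use the same $p'$ in Lemma \ref{lem:dir}. Then
\[
|\mathcal V(w)|\le C_{\eps,\kappa}M\,n^{Cq^2\tau^{-10}}\log(1/p'),
\]
and the tree has depth at most $\lceil\zeta^{-2}\rceil$. The number of estimates and lists grows only polynomially in $\log(1/p')$. We can therefore choose $p'$ so that the total failure probability is at most $p$ and the stated time bound holds. Assume from now on that no failure occurs.

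\emph{Step 3: cumulants on a cell.} Let $\theta\in\mathcal P_w$ with $\|\theta\|\le1$, and put $u=\theta-w$. Then $\|u\|\le3$ and $|v^Tu|\le\zeta$ for all $v\in\mathcal V(w)$. Since $\tau^q\le\zeta$,
\begin{equation}\label{eq:lin}
|w^Tu|\le2\zeta,\qquad|\mu_0^Tu|\le6\zeta,\qquad|\mu_\omega^Tu|\le5\zeta\le\eps^3.
\end{equation}
In the eigenbasis $(v_i)$ of $\hat D_\omega$, Cauchy--Schwarz gives
\[
|u^TD_\omega u|\le\|\hat D_\omega\|_F\Big(\sum_i(v_i^Tu)^4\Big)^{1/2}+9\zeta\le21\sqrt\kappa\,\zeta\le\eps^6.
\]
For $3\le j\le q$, Lemma \ref{lem:dir} applied to $u/3$ gives $|\hat T_{\omega,j}((u/3)^j)|<\tau^j$. Hence
\[
|K_{\omega,j}(u^j)|/j!\le4(3\sqrt{3\kappa}\,\tau)^j\le\eps^{3j}.
\]
In summary,
\[
Q(z):=\sum_{j=1}^q\frac{K_{\omega,j}(u^j)}{j!}z^j=\frac{\|u\|^2z^2}{2}+\sum_{j=1}^qe_jz^j,\qquad|e_j|\le\eps^{3j}.
\]

\emph{Step 4: characteristic functions.} Write $e^{Q(z)}=\sum_jc_jz^j$. For $j\le q$, we have $c_j=\E_\omega(u^TX)^j/j!$. On the circle $|z|=2/\eps$, we have $|Q(z)|\le18\eps^{-2}+1$. Cauchy's estimate gives $|c_j|\eps^{-j}\le2^{-j}e^{18\eps^{-2}+1}$. Since $q$ is even, Taylor's formula yields, for $|s|\le1/\eps$,
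\[
\big|\E_\omega e^{isu^TX}-e^{Q(is)}\big|\le c_q\eps^{-q}+\sum_{j\ge q}|c_j|\eps^{-j}\le3\cdot2^{-q}e^{18\eps^{-2}+1}\le\eps^2.
\]
For the same $s$, we have $|\sum_je_j(is)^j|\le2\eps^2$. Therefore
\begin{equation}\label{eq:gauss}
\big|\E_\omega e^{isu^TX}-e^{-s^2\|u\|^2/2}\big|\le C\eps^2\qquad\text{for all }\omega\in\Omega(w).
\end{equation}
Let $\chi_\theta(s)=\E e^{is(Y+\theta^TX)}$. For $s\in\mathcal S$, the variable $e^{is(Y+w^TX)}$ equals $(\omega_1-2)+i(\omega_2-2)$ with $\omega_1,\omega_2,2\in\Omega(w)$. Combining (\ref{eq:gauss}) for these three weights gives
\begin{equation}\label{eq:chi}
\big|\chi_\theta(s)-\chi_w(s)e^{-s^2\|u\|^2/2}\big|\le C\eps^2.
\end{equation}
Both terms on the left are $(M+5)$-Lipschitz in $s$. So (\ref{eq:chi}) holds on all of $[0,1/\eps]$, with a larger $C$.

\emph{Step 5: the function $h$.} Split the integral in (\ref{eq:fourier}) at $\eps$ and $1/\eps$. The last part is at most $4\eps/\pi$. Expand the first part around $Y$, using $|\psi''|\le\eps$. For $\|y\|\le2$ and $0\le t\le4$, this gives
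\[
h(y,t)=\E\psi(Y)+\mu_0^Ty+\frac2\pi\int_\eps^{1/\eps}\frac{1-e^{-s^2t^2/2}\,\mathrm{Re}\,\chi_y(s)}{s^2}\,ds+O(\eps).
\]
Apply this to $(\theta,\sigma)$ and to $(w,\sigma')$, where $\sigma'=(\sigma^2+\|u\|^2)^{1/2}$. By (\ref{eq:lin}) and (\ref{eq:chi}), the two values differ by $O(\eps)$. Finally, $\sigma'^2=\|\theta\|^2+\sigma^2-\|w\|^2-2w^Tu$. Thus $h(w,\sigma')$ is within $\sqrt{4\zeta}\le\eps$ of $H_w(\|\theta\|^2+\sigma^2)$.
\end{proof}

Theorem \ref{thm:cover} uses no factor structure. Let $A\succ0$ be arbitrary, suppose that $X=A^{-1/2}(d-\bar d)$ satisfies (A2), and take $Y=c/\nu$ and $\theta=A^{1/2}x/\nu$. Consider two portfolios of volatility at most $\nu$ in the same cell. The one with the smaller variance then has the smaller tail term $\E|c+(d-\bar d)^Tx|$, up to $C\eps\nu$. In this sense, CVaR adds only linear constraints to the mean-variance problem, whatever the feasible set is.

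\subsection{Analysis of Algorithm \ref{alg:main}}\label{sec:an2}

\begin{theorem}\label{thm:main}
Suppose that (A1)--(A3) hold, and let $(x^*,\gamma^*)$ be a global minimizer of (\ref{P}). Algorithm \ref{alg:main}, run with accuracy $\eps/C$, takes time
\[
C_{\eps,\kappa,r}\,(n\Delta)^{(r+1)(\kappa/\eps)^C}.
\]
Its output is feasible for (\ref{P}) and satisfies (\ref{eq:main}) with probability at least $0.9$.
\end{theorem}

\begin{proof}
We analyze a run with accuracy $\eps$ and obtain (\ref{eq:main}) with $C\eps$ in place of $\eps$. There are at most $(n\Delta N)^{C(r+1)\alpha^{-2}}$ choices of a plan and $c$. Use $p=0.01$ in each call of Algorithm \ref{alg:cover}. By Chebyshev's inequality, all estimates in step 8 are accurate with probability $0.99$, using a number of scenarios polynomial in $N$ and the number of recorded pairs. The time bound follows from Theorem \ref{thm:cover} and Lemma \ref{lem:lp}. Feasibility follows from the definition of a plan.

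Every feasible $x$ has $\|Sx\|\ge v_0:=1/(\Delta\sqrt n)$, because $\mathbf e^Tx=1$. Call an error \emph{negligible} if it is at most $(n\Delta)^{O(1)}/\sqrt N$. We take $N$ so large that each negligible error below is at most $\alpha^2v_0^2$.

\emph{A grid point near the optimum.} The loss $-(d-\bar d)^Tx^*$ has standard deviation at most $n^2\Delta^2$. We may take $c^*$ to be one of its $\beta$-quantiles \cite{RU}, so $|c^*|\le n^2\Delta^3$ by Markov's inequality. Round each $x_i^*$ up or down to $N^{-1}\mathbb Z$, keeping grid values fixed and the sum equal to one. The bounds lie on the grid and zeros are preserved, so the result $x'$ is feasible. Round $c^*$ to a nearest grid point $c'$. Then $\tilde f(x',c')-f(x^*,\gamma^*)$ is negligible.

\emph{A suitable plan.} Scan $[n]$ from left to right. Repeatedly take a longest interval $I$, possibly empty, with $\sum_{i\in I}(s_ix_i')^2\le\alpha^2\|Sx'\|^2$, and make the next index a block by itself. Each completed pair carries more than a fraction $\alpha^2$ of $\|Sx'\|^2$. There are thus at most $2\alpha^{-2}+1$ nonempty blocks. Give each block the signature of $x'$ on it, and consider the iteration with this plan and $c'$.

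Put $\theta'=Sx'/\nu$. By (\ref{eq:plan}) and the choice of $N$,
\[
1-\eps^2\le\|\theta'\|^2\le1\qquad\text{and}\qquad\nu\le2\|Sx^*\|.
\]
By Theorem \ref{thm:cover}(i), $\theta'$ lies in some cell $\mathcal P_w$. Step 4 is feasible for this cell, since the point mass at $x'$ is a solution. Assume that Theorem \ref{thm:cover}(ii) holds in this iteration.

\emph{Rounding.} Let $x$ be drawn from the distribution found in step 4, and write $\theta=Sx/\nu=\bar\theta+\xi$ with $\bar\theta=\E\theta\in\mathcal P_w$. On a block with one index, the signature determines the position, so $\xi_l=0$. On any other block, every $z\in\mathcal Z_l$ satisfies
\[
\|Sz\|^2\le\alpha^2\nu^2+n/N\le4\alpha^2\nu^2,
\]
so $\|\xi_l\|\le4\alpha$. With $\sigma^2=\E\|\xi\|^2$, we also have $\|\bar\theta\|^2+\sigma^2=\E\|\theta\|^2\le1$. Lemma \ref{lem:round}, Theorem \ref{thm:cover}(ii), and (\ref{eq:H}) now give
\[
\E h(\theta,0)\le h(\bar\theta,\sigma)+O(\eps)\le H_w(1)+O(\eps)\le H_w(\|\theta'\|^2)+O(\eps)\le h(\theta',0)+C_0\eps
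\]
for a universal $C_0\ge2$. Since $h(\cdot,0)$ is $1$-Lipschitz, the variable $h(\theta,0)-h(\theta',0)+2$ is nonnegative. By Markov's inequality,
\[
\Pr\big[h(\theta,0)\le h(\theta',0)+2C_0\eps\big]\ge1-\frac{2+C_0\eps}{2+2C_0\eps}\ge\frac\eps2.
\]
With probability at least $1-e^{-5}$, one of the draws in step 5 has this property.

This draw $x$ belongs to the same plan as $x'$. By (\ref{eq:ft}) and (\ref{eq:plan}), up to a negligible error,
\[
\tilde f(x,c')-\tilde f(x',c')=\frac{\lambda_3\nu}{2(1-\beta)}\big(h(\theta,0)-h(\theta',0)\big)\le\frac{2C_0\eps}{1-\beta}\|Sx^*\|.
\]
The final selection loses at most $2\eps v_0\le2\eps\|Sx^*\|$. The total failure probability is at most $0.02+e^{-5}<0.1$.
\end{proof}

The KLS theorem \cite{BK,BKL} states that every centered log-concave vector with identity covariance satisfies (A2) with a universal constant. Only the next result depends on it.

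\begin{corollary}
Let $d$ be log-concave with known mean $\bar d$ and covariance $A=BB^T+S^2$, where $B\in\R^{n\times r}$ and the diagonal matrix $S$ are given, and let (A3) hold. Using scenarios of $d$ alone, one can find a feasible point satisfying (\ref{eq:main}) with probability at least $0.9$ in time $C_{\eps,r}(n\Delta)^{(r+1)\eps^{-C}}$.
\end{corollary}

\begin{proof}
Since $A\succeq BB^T$, we have $B^TA^{-1}B\preceq I$. For an independent standard Gaussian $G\in\R^r$, set
\[
F=B^TA^{-1}(d-\bar d)+(I-B^TA^{-1}B)^{1/2}G,\qquad X=S^{-1}(d-\bar d-BF).
\]
Then $\Cov F=I$ and $\Cov(d,F)=B$. Hence $\Cov(X,F)=0$ and $\Cov X=I$, which gives (A1). The vector $X$ is an affine image of the log-concave vector $(d,G)$, so the KLS theorem gives (A2).
\end{proof}

Theorem \ref{thm:main} also applies to the scenario problem of \cite{MSB}. Let $f_m$ be the objective formed from $m$ independent scenarios. For feasible $x$, the minimizing $\gamma$ in $f$ or $f_m$ is a quantile of the loss. By Markov's inequality, with probability $0.99$ all these quantiles are at most $(n\Delta)^C$ in absolute value. On this range, symmetrization and the contraction principle \cite[Theorem 4.12]{LT} give $\E\sup|f_m-f|\le(n\Delta)^{O(1)}/\sqrt m$. Thus, for $m\ge(n\Delta/\eps)^{C}$, the output is within $2\eps\|Sx^*\|/(1-\beta)$ of the global minimum of $f_m$ with probability at least $0.8$.

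\section{Hardness Results}\label{sec:hard}
Throughout this section, $\lambda_3=1$, $\beta=1/2$, $r=0$, $L=0$, and $U=\mathbf e/k$. The feasible portfolios are then the equally weighted ones on $k$ assets, and $\theta=\sqrt k\,x$ is a unit vector. The returns will be symmetric, so
\[
\sqrt k\,\min_\gamma f(x,\gamma)=\E|\theta^Td|.
\]
We first show that neither assumption on the residuals can be removed.

\begin{theorem}
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is $\eps>0$ such that no randomized algorithm achieves (\ref{eq:main}) with probability $2/3$ in time polynomial in $n$, in either of the following cases:
\begin{itemize}
\item[(i)] $S=I$, and $d$ is a mixture of two centered Gaussian vectors, with $\Cov d=I$;
\item[(ii)] $d$ is centered Gaussian, with $I/2\preceq A\preceq I$ and $S=A^{1/2}$.
\end{itemize}
\end{theorem}

\begin{proof}
For some $c_0>0$, it is NP-hard to distinguish cubic graphs that have an independent set of size $k$ from those that have none larger than $(1-c_0)k$ \cite{CC}. In the second case, every set of $k$ vertices spans at least $c_0k$ edges. Let $W$ be the adjacency matrix and $D=(I-W/3)/4$, so that $0\preceq D\preceq I/2$. Put $t=\theta^TD\theta$. An independent set gives $t=1/4$. In the second case, every feasible portfolio has $0\le t\le1/4-c_0/6$.

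For (i), let $d$ be the equal mixture of $\mathcal N(0,I+D)$ and $\mathcal N(0,I-D)$. Then $\E|\theta^Td|=(\sqrt{1+t}+\sqrt{1-t})/\sqrt{2\pi}$. For (ii), let $d\sim\mathcal N(0,I-D)$. Then $\E|\theta^Td|=\sqrt{2(1-t)/\pi}$. Both expressions decrease strictly in $t$, and $\sqrt k\,\|Sx^*\|\le1$. For a small constant $\eps$, the value of $t$ at a solution of (\ref{eq:main}) therefore distinguishes the two kinds of graphs.
\end{proof}

Next we consider the exponent. A \emph{statistical query algorithm} with tolerance $t$ sees the distribution only by submitting functions $Q:\R^n\to[-1,1]$ and receiving numbers within $t$ of $\E Q(d)$. Algorithm \ref{alg:main} uses scenarios only to estimate expectations, so it fits this model after truncating and rescaling the integrands. The following proof adapts the hidden-direction construction of \cite{DKS}.

\begin{theorem}
Fix a sufficiently small $\eps$, and let $n=k^2$ for a large prime $k$. Suppose that a statistical query algorithm with tolerance at least $n^{-1/(C\eps)}$ achieves (\ref{eq:main}) with probability $2/3$ on all markets with $\bar d=0$, $S=I$, and $\kappa=3$. Then it makes at least $2^{n^{1/4}/2}$ queries.
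\end{theorem}

\begin{proof}
Let $\ell$ be a large integer and $R^2=20\ell$. The $j$th normalized Hermite coefficient of $\cos(Rz)$ has square at most $e^{-R^2}R^{2j}/j!$. These numbers sum to at most $e^{-16\ell}$ over $j\le\ell$. By Gaussian hypercontractivity, a polynomial $P$ of degree at most $\ell$ satisfies $(\E P(Z)^2)^{1/2}\le3^\ell\,\E|P(Z)|$. Hence
\[
|\E P(Z)\cos(RZ)|\le e^{-6\ell}\,\E|P(Z)|.
\]
By the Hahn--Banach theorem, there is a function $g_0$ with $|g_0|\le e^{-6\ell}$ such that $g(z)=(\cos(Rz)-g_0(z))/4$ is orthogonal to all these polynomials. We may take $g_0$ even. Then $g$ is even and $|g|\le1/2$. Integration by parts gives $\E|Z|\cos(RZ)=-\sqrt{2/\pi}\,R^{-2}+O(R^{-3})$. Thus $\E|Z|g(Z)\le-c_1/\ell$ for a universal $c_1>0$. Take $\ell=\lfloor c_1/(4\eps)\rfloor$.

Identify the assets with $\mathbb F_k^2$. The graphs of polynomials of degree at most $\sqrt k$ give a set $\Theta$ of at least $2^{n^{1/4}}$ feasible directions, with pairwise inner products at most $n^{-1/4}$. For $\theta\in\Theta$, let market $\theta$ have density $1+g(\theta^Tz)$ relative to a standard Gaussian $G$. It is symmetric and has identity covariance. Its density lies in $[1/2,3/2]$, so (A2) holds with $\kappa=3$, as in Step 1 of Theorem \ref{thm:cover}. The Hermite expansion shows that, for unit $\theta'$ and any $u$ with $\E u(Z)^2<\infty$,
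\begin{equation}\label{eq:herm}
|\E g(\theta^TG)u(\theta'^TG)|\le\tfrac12|\theta^T\theta'|^{\ell}\,(\E u(Z)^2)^{1/2}.
\end{equation}
In market $\theta$, the direction $\theta$ has scaled value at most $\sqrt{2/\pi}-4\eps$. By (\ref{eq:herm}), a feasible $\theta'$ with $\theta^T\theta'\le1/2$ has scaled value at least $\sqrt{2/\pi}-2^{-\ell}$. For small $\eps$, a solution of (\ref{eq:main}) must therefore have $\theta^T\theta'>1/2$. If a fixed $\theta'$ has this property for $J$ members of $\Theta$, then $J^2/4\le J+J^2n^{-1/4}$, so $J\le8$ for large $n$.

Let the tolerance be $t\ge n^{-\ell/8}$, and answer a query $Q$ by $\E Q(G)$ whenever this is allowed. Suppose that $\E Q(G)g(\theta^TG)>t$ for $J$ members of $\Theta$. Cauchy--Schwarz and (\ref{eq:herm}) give $J^2t^2\le(J+J^2n^{-\ell/4})/4$, so $J\le1/(3t^2)$. The same holds for the opposite sign. The Gaussian answer is thus allowed in all but $n^{\ell/4}$ markets.

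Fix the random choices of the algorithm, and follow the run in which every answer is Gaussian. If there are at most $m$ queries, this is the actual run in all but $mn^{\ell/4}$ markets. Its output solves at most $8$ markets. Averaging gives $mn^{\ell/4}+8\ge\frac23\,2^{n^{1/4}}$, which proves the claim.
\end{proof}

\section{Conclusion}
The sparse mean-variance-CVaR problem can be solved to near-global optimality in polynomial time when there are boundedly many factors and the uncorrelated residuals satisfy a Poincar\'e inequality. This includes all log-concave markets with a diagonal plus fixed-rank covariance matrix. Each assumption on the residuals is needed, and for statistical query algorithms the best exponent lies between two powers of $1/\eps$. The scheme is not meant for direct implementation: its exponent is a high power of $1/\eps$, and its constant factor is very large. Finding the best power remains open, as does an extension to heavy-tailed residuals.

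\section{Appendix}

\subsection{Proof of Lemma \ref{lem:flat}}
\begin{proof}
Call the vector $V$, and let $\Lambda(t)=\log\E e^{t^TV}$, which is analytic near zero. Define symmetric tensors $P_a(x)$, the Appell polynomials, by
\[
e^{t^Tx-\Lambda(t)}=\sum_{a\ge0}\langle P_a(x),t^{\otimes a}\rangle.
\]
Then $P_0=1$ and $\E P_a(V)=0$ for $a\ge1$. For symmetric $T$, we have $\partial_i\langle P_a,T\rangle=\langle P_{a-1},T(e_i,\cdot)\rangle$. The Poincar\'e inequality and induction give
\[
\E\langle P_a(V),T\rangle^2\le\kappa'\sum_i\E\langle P_{a-1}(V),T(e_i,\cdot)\rangle^2\le(\kappa')^a\|T\|_F^2.
\]
So the $n^a\times n^b$ matrix $R_{ab}=\E[P_a(V)\otimes P_b(V)]$ has norm at most $(\kappa')^{(a+b)/2}$. Multiplying two generating functions and taking expectations, we obtain
\[
\Lambda(s+t)-\Lambda(s)-\Lambda(t)=\log\Big(1+\sum_{a,b\ge1}\langle s^{\otimes a},R_{ab}\,t^{\otimes b}\rangle\Big).
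\]
Compare the terms of bidegree $(a,b)$, where $a,b\ge1$ and $a+b=j$. The left side gives $K_j(s^a,t^b)/(a!\,b!)$. Hence the corresponding flattening of $K_j/(a!\,b!)$ is the compression to symmetric tensors of
\[
\sum_{l\ge1}\frac{(-1)^{l-1}}{l}\sum R_{a_1b_1}\otimes\cdots\otimes R_{a_lb_l}.
\]
The inner sum runs over positive integers with $\sum a_i=a$ and $\sum b_i=b$. Each tensor product has norm at most $(\kappa')^{j/2}$. The number of terms is $\sum_l\binom{a-1}{l-1}\binom{b-1}{l-1}=\binom{j-2}{a-1}\le j!/(a!\,b!)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:dir}}
\begin{proof}
For $n_1\times n_2$ matrices $M_i$ and independent standard normal variables $Z_i$, \cite[Theorem 4.1.1]{Tropp} states that
\[
\E\Big\|\sum_iZ_iM_i\Big\|\le\sqrt{2\log(n_1+n_2)}\ \max\Big\{\Big\|\sum_iM_iM_i^T\Big\|,\Big\|\sum_iM_i^TM_i\Big\|\Big\}^{1/2}.
\]
Let $T'$ have order between $3$ and $j$, and let $M_i$ be the direct sum of all flattenings of $T'(e_i,\cdot)$. Then $n_1+n_2\le n^{2j}$. Each diagonal block of $\sum M_iM_i^T$ or $\sum M_i^TM_i$ is the Gram matrix of a flattening of $T'$. Thus a standard Gaussian vector $G$ satisfies
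\begin{equation}\label{eq:nck}
\E\|T'(G,\cdot)\|_\flat\le2\sqrt{j\log n}\,\|T'\|_\flat.
\end{equation}

Put $a=\lfloor j/3\rfloor$ and $b=j-a$, so that $2a\le b\le4a$. Let
\[
\rho=\tau^j/2,\qquad t=1000\,\tau^{-5}\sqrt{j\log n},\qquad D=(4^{a+2}b/\rho)^2.
\]
One \emph{trial} draws independent $y_1,\dots,y_a\sim\mathcal N(0,t^{-2}I)$ and forms the symmetric tensor $W=T(y_1,\dots,y_a,\cdot)$ of order $b$. View $W$ as an $n\times n^{b-1}$ matrix. Let $E$ be the span of its left singular vectors with singular value above $\rho/(2b)$, and let $\Pi$ be the projection onto $E$. If $\dim E\le D$, add to the list a $\frac12$-net of the unit sphere of $E$.

Fix $u$ with $\|u\|\le1$ and $|T(u^j)|\ge\rho$. Call a trial \emph{good} if $\dim E\le D$ and $\|\Pi u\|\ge\tau^2/9$. We first bound the probability of this event under the shifted law $y_i=u+G_i/t$, with independent standard Gaussian vectors $G_i$.

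Expand $W=W'+W''$, where $W''=t^{-a}T(G_1,\dots,G_a,\cdot)$. Each of the $2^a-1$ terms of $W'$ contains $l\ge1$ copies of $u$. Its expected squared Frobenius norm is at most $\|T(u^l,\cdot)\|_F^2\le1$. Hence $\E\|W'\|_F\le2^a$. Applying (\ref{eq:nck}) $a$ times gives $\E\|W''\|\le(\tau^5/500)^a$. Moreover, the average of $W(u^b)$ over the $2^a$ sign changes of $G_1,\dots,G_a$ equals $T(u^j)$. So $|W(u^b)|\ge\rho$ with probability at least $2^{-a}$. By Markov's inequality, with probability at least $2^{-a-1}$ we have simultaneously
\[
|W(u^b)|\ge\rho,\qquad\|W'\|_F\le4^{a+1},\qquad\|W''\|\le\frac{4\tau^{5a}}{250^a}\le\frac{\rho}{4b}.
\]
On this event, $W'$ has at least $\dim E$ singular values above $\rho/(4b)$, so $\dim E\le D$. Also $\|W\|\le17^a$. Replace $u$ by $\Pi u$ in the $b$ slots of $W(u^b)$, one at a time. By symmetry and the definition of $E$, each replacement changes the value by at most $\rho/(2b)$. Therefore $17^a\|\Pi u\|^b\ge\tau^j/4$, and
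\[
\|\Pi u\|\ge\frac{\tau^{3/2}}{2\sqrt{17}}\ge\frac{\tau^2}{9}.
\]
The trial is thus good.

The density of the shifted law with respect to the actual law has second moment $e^{at^2\|u\|^2}$. By Cauchy--Schwarz, an actual trial is good with probability at least
\[
\pi_0=4^{-a-1}e^{-at^2}\ge4^{-j}n^{-Cj^2\tau^{-10}}.
\]
A good trial adds a vector $v$ with $v^Tu\ge\frac78\|\Pi u\|\ge\tau^2/11$.

Finally, take a net of the unit ball with radius $\tau^j/(100j)$ and at most $(300j\tau^{-j})^n$ points. Perform $C_{j,\tau}\,n\,\pi_0^{-1}\log(1/p)$ trials. With probability at least $1-p$, every net point $u'$ with $|T(u'^j)|\ge\rho$ has a good trial. The map $u\mapsto T(u^j)$ is $j$-Lipschitz on the ball. So if $|T(u^j)|\ge\tau^j$, the nearest net point is of this kind. Its vector $v$ satisfies $v^Tu\ge\tau^2/11-\tau^j/(100j)\ge\tau^2/12$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:lp}}
\begin{proof}
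For each block, form a layered acyclic graph whose nodes are pairs consisting of an asset index and a partial signature. An arc in layer $i$ is labeled by a grid position $t\in[L_i,U_i]$ and adds the signature of $t$. The graph has at most $(n\Delta N)^{C(r+1)}$ arcs. Its paths from the zero signature to the assigned signature correspond to the elements of $\mathcal Z_l$.

A distribution on these paths defines a unit flow. Conversely, given a unit flow, start at the source and choose outgoing arcs in proportion to their flow. This walk uses each arc with probability equal to its flow. The mean $\bar x_i$ is the sum of label times flow over layer $i$, which is linear in the flow. Step 4 therefore asks for one unit flow per block, subject to the $|\mathcal V(w)|$ inequalities of the cell. Independent walks sample the product distribution.
\end{proof}

\subsection{Proof of Lemma \ref{lem:round}}
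\begin{proof}
Take $\xi$ independent of $(Y,X)$, and let $D=\Cov\xi$. Condition on $(Y,X)$. Then $V=\sum_l\xi_l^TX$ is a sum of independent centered variables with total variance $X^TDX$. Put $V'=(X^TDX)^{1/2}Z$ and $J=\sum_l\E_\xi|\xi_l^TX|^3$. Replace the summands one at a time by Gaussian variables of the same variance. Taylor's formula shows that the conditional characteristic functions of $V$ and $V'$ differ by at most $\min\{2,J|s|^3\}$. By (\ref{eq:fourier}), for every real $y$,
\[
\big|\E_\xi|y+V|-\E_Z|y+V'|\big|\le\frac2\pi\int_0^\infty\frac{\min\{2,Js^3\}}{s^2}\,ds\le CJ^{1/3}.
\]
Take $y=Y+\theta^TX$ and average over $(Y,X)$. By (\ref{eq:quad}), $\E(z^TX)^4\le5\kappa\|z\|^4$, so $\E|z^TX|^3\le\sqrt{5\kappa}\,\|z\|^3$. Hence $\E J\le4\alpha\sqrt{5\kappa}\,\sigma^2\le C\eps^3$, and replacing $V$ by $V'$ costs at most $C\eps$.

It remains to replace $V'$ by $\sigma Z$. The matrix $D$ is block diagonal, so
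\[
\|D\|_F^2\le\sum_l(\E\|\xi_l\|^2)^2\le16\alpha^2.
\]
Since $\E X^TDX=\sigma^2$, inequality (\ref{eq:quad}) gives
\[
\E\big|(X^TDX)^{1/2}-\sigma\big|\le\big(\Var X^TDX\big)^{1/4}\le(64\kappa\alpha^2)^{1/4}\le C\eps.\qedhere
\]
\end{proof}

\end{document}
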